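# Smaller Barrier Parameters Can Slow Down IPMs for Power and Relative Entropy Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare interior point methods (IPMs) that solve the same problem with different barriers. The methods keep feasible iterates with functional proximity measure at most one. They take either Newton steps without higher-order correction or straight steps that stay in this neighbourhood. For the standard barriers of generalized power cones and dual power mean cones (parameter $d+1$) and of relative entropy cones (parameter $2d+1$), we give a two-variable problem on which every such method needs $\Omega(\sqrt d\ln(1/\epsilon))$ iterations. From a central starting point, $O(d^{1/4}\ln\ln d\,\ln(1/\epsilon))$ iterations suffice with barriers of parameter about $3d$, including the usual splitting into three-dimensional power cones. For steps inside the neighbourhood, no scaling-invariant barrier for the generalized power cone improves the exponent $1/4$. On the discrete maximum likelihood problem with sufficiently uneven weights, one halving of the gap takes $\Omega(\sqrt d)$ gap-decreasing steps if the standard barrier is placed on the primal cone, and $O(\ln d\ln\ln d)$ steps if it is placed on the dual cone.

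## 1 Literature Review

An IPM that uses a logarithmically homogeneous self-concordant barrier (LHSCB) with parameter $\nu$ reduces the duality gap by a factor $\epsilon$ in $O(\sqrt\nu\ln(1/\epsilon))$ iterations [NN94]. This bound has motivated a search for small parameters. Roy and Xiao [RX22] proved a conjecture of Chares [Cha09] that gives the generalized power cone with $d$ exponents a barrier with $\nu=d+1$. The relative entropy cone has a barrier with $\nu=2d+1$ [KT19], which is optimal [FS22]. Recently the optimal parameter of the three-dimensional power cone was also determined [ZFD26].

Splitting one of these cones into three-dimensional cones raises the parameter to about $3d$. The solver Hypatia avoids the splitting, although its authors note that the practical effect of $\nu$ is unclear [CKV20]. Chen and Goulart [CG23] showed that the unsplit cones are compatible with sparse LDL factorization. They place the barrier on the dual cone and write its Hessian as a sparse matrix plus a few rank-one terms. They observe fewer iterations than with the splitting, and relate this to the smaller parameter. For the relative entropy cone they use $\nu=3d$, and suggest that a smaller value could lower the iteration count.

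The closest lower bounds we know concern linear programming. Todd and Ye [TY96] showed that long-step methods can need $\Omega(n^{1/3})$ iterations. Deza, Nematollahi and Terlaky [DNT08] used redundant constraints to push the central path against the boundary. The papers [ABGJ18, AGV22] count the line segments needed to follow the path, and [AGV22] shows that its tropical limit is independent of the barrier. Sonnevend, Stoer and Zhao [SSZ91] bounded iteration counts by a curvature integral and obtained the exponent $1/4$ for special problem classes. We borrow the ideas of repeated constraints, segment counting and second-order predictor error from these works. They do not compare the barriers used for nonsymmetric cones, and we know of no earlier separation between those barriers.

Our contributions are as follows. The lower bounds concern the steps of Definition 1, and the upper bounds assume a central starting point.

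1. We give a two-variable problem on which the three small-parameter barriers need $\Omega(\sqrt d\ln(1/\epsilon))$ steps. On a variant, the algorithm of [CG23], with its own embedding and initial point, is equally slow once its normalized gap is below an absolute constant.
2. We solve the two-variable problem in $O(d^{1/4}\ln\ln d\,\ln(1/\epsilon))$ steps with barriers of larger parameter. For steps inside the neighbourhood, the exponent $1/4$ is optimal among scaling-invariant barriers for the generalized power cone.
3. On the first benchmark of [CG23] with uneven weights, we separate the primal and dual placements of one barrier, with $\Omega(\sqrt d)$ steps against polylogarithmically many. Dualizing the benchmark reverses the separation.

Section 2 collects facts about barriers, and Section 3 gives a criterion that forces short steps. Sections 4 and 5 treat the two-variable problem, and Section 6 treats the benchmark. Section 7 concludes.

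**Notation.** The all-ones vector in $\mathbb R^m$ is $\mathbf 1^m$. Quotients and square roots of vectors are taken entrywise. For positive weights $\alpha$ with sum one, we write
$$\varphi(u)=\prod_iu_i^{\alpha_i},\qquad \bar\delta=\sum_i\alpha_i\delta_i,\qquad \operatorname{Var}(\delta)=\sum_i\alpha_i(\delta_i-\bar\delta)^2 .$$
For vectors, $x\preceq x'$ means that $x'-x$ lies in the cone under discussion. The letter $C$ and the symbols $O,\Omega$ hide constants that depend at most on $M$ in Definition 1, unless stated otherwise. Throughout, $0<\epsilon\le1/2$, and $d$ and $\nu$ exceed such a constant.

## 2 Problem Description

We write a primal-dual pair of conic problems as
$$\min\{\langle\bar z,s\rangle:s\in\mathcal K\cap(\bar s+L)\},\qquad \min\{\langle\bar s,z\rangle:z\in\mathcal K^*\cap(\bar z+L^\perp)\},$$
where $\mathcal K$ is a proper cone, $L$ is a subspace and both problems are strictly feasible. Any two feasible pairs satisfy $\langle s-s',z-z'\rangle=0$. Hence the normalized gap $\mu(s,z)=\langle s,z\rangle/\nu$ is affine on the feasible set. Directions always satisfy $\Delta s\in L$ and $\Delta z\in L^\perp$.

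Let $f,f^*$ be conjugate $\nu$-LHSCBs for $\mathcal K,\mathcal K^*$, and let $g^*,H^*$ be the gradient and Hessian of $f^*$. The central path consists of the feasible pairs with $s_\mu=-\mu g^*(z_\mu)$. To treat both sides together, we let $(\mathcal C,F,x,y)$ stand for either $(\mathcal K,f,s,z)$ or $(\mathcal K^*,f^*,z,s)$. Then $y_\mu=-\mu F'(x_\mu)$, and $x_\mu$ minimizes its objective plus $\mu F$ over its feasible set.

### 2.1 Properties of LHSCB functions

Let $\|v\|_x^2=\langle F''(x)v,v\rangle$, with dual norm $\|\cdot\|_x^*$, and let $D_F(x',x)=F(x')-F(x)-\langle F'(x),x'-x\rangle$. We use the following standard facts [NN94, Nes18].

**(B1)** We have $F''(x)x=-F'(x)$ and $\|x\|_x^2=\nu$. Every $v$ satisfies $\pm v\preceq\|v\|_x\,x$, and every $v\in\mathcal C$ satisfies $\|v\|_x\le\langle-F'(x),v\rangle$.

**(B2)** Suppose a curve of length $\ell$ in the local norm joins $x$ to $x'$. Then the norms at $x$ and $x'$ agree within a factor $e^\ell$, and
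$$e^{-\ell}x\preceq x'\preceq e^\ell x,\qquad \|F'(x')-F'(x)\|_x^*\le e^\ell-1 .$$
This follows by integrating (B1) and the self-concordance inequality.

**(B3)** Let $\delta=\|x'-x\|_x$. Then $D_F(x',x)\ge\delta-\ln(1+\delta)$. If $\delta\le1/2$, then $D_F(x',x)\le\delta^2$, and $F''(x')-F''(x)$ has norm $O(\delta)$ relative to $F''(x)$.

**(B4)** We have $\mu\|\cdot\|_{y_\mu}=\|\cdot\|^*_{x_\mu}$. The tangent $(\Delta s,\Delta z)=-\mu\frac{d}{d\mu}(s_\mu,z_\mu)$ solves $\mu H^*(z_\mu)\Delta z+\Delta s=-s_\mu$ and satisfies $\|\Delta s\|_{s_\mu}^2+\|\Delta z\|_{z_\mu}^2=\nu$.

### 2.2 The functional proximity measure

As in [CG23], the neighbourhood $\mathcal N$ consists of the strictly feasible pairs with
$$\Phi(s,z):=\nu\ln\mu(s,z)+f(s)+f^*(z)+\nu\le1 .$$
Put $\mu=\mu(s,z)$. For any $\mu'>0$, conjugacy gives $f(s_{\mu'})+f^*(z_{\mu'})=-\nu-\nu\ln\mu'$, and orthogonality gives
$$\langle s_{\mu'},z\rangle+\langle s,z_{\mu'}\rangle=\nu(\mu+\mu').\tag{1}$$
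Therefore
$$D_f(s,s_{\mu'})+D_{f^*}(z,z_{\mu'})=\Phi(s,z)+\nu\Big(\frac\mu{\mu'}-1-\ln\frac\mu{\mu'}\Big)\ge\Phi(s,z).\tag{2}$$

**Lemma 1.** *There is an absolute constant $R$ such that every pair in $\mathcal N$ with normalized gap $\mu$ satisfies, on both sides,*
$$R^{-1}x_\mu\preceq x\preceq Rx_\mu,\qquad\|x-x_\mu\|_{x_\mu}\le R,\qquad\|y/\mu+F'(x)\|_x^*\le R .$$
*Moreover, $\mu\|\cdot\|_y$ and $\|\cdot\|_x^*$ agree within a factor $R$.*

*Proof.* Let $n(t)$ be the norm of $x-x_\mu$ at $x_\mu+t(x-x_\mu)$. By (2),
$$\int_0^1(1-t)n(t)^2\,dt=D_F(x,x_\mu)\le1 ,$$
so $n(0)\le3$ by (B3). Unless $x=x_\mu$, self-concordance makes $1/n$ 1-Lipschitz. Hence $n\le6$ on $[0,1/6]$, and for every $t$,
$$1\ge\int_0^t\frac{v\,n(t)^2}{(1+v\,n(t))^2}\,dv\ge\ln(1+t\,n(t))-1 .$$
Thus $n\le42$ on $[0,1]$. The claims follow from (B2), (B4) and the identity $y/\mu+F'(x)=(y-y_\mu)/\mu+F'(x)-F'(x_\mu)$. ∎

## 3 Admissible Steps

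Consider a step from $(s,z)\in\mathcal N$ to $(s^+,z^+)=(s+\Delta s,z+\Delta z)\in\mathcal N$, with normalized gaps $\mu$ and $\mu^+$. Its *progress* is $\gamma=1-\mu^+/\mu$.

**Definition 1.** Fix $M\ge1$. The step is *admissible* if at least one of the following holds.

i) The segment between its endpoints lies in $\mathcal N$.

ii) $W\Delta z+\Delta s=as+\mu e$ for some $a\in\mathbb R$, some vector $e$ and some symmetric matrix $W$ with
$$\|e\|_z^*\le M,\qquad M^{-1}\mu H^*(z)\preceq W\preceq M\mu H^*(z),\qquad\|Wz-s\|_z^*\le M\mu .$$

Case i) places no restriction on how the direction is computed. Case ii) tests proximity only at the endpoints. By Lemma 1, for a suitable absolute $M$ it includes the dual scaling $W=\mu H^*(z)$ and the primal scaling $W=(\mu f''(s))^{-1}$, with right-hand side $-h(s+\sigma\mu g^*(z))$ for any step size $h\in[0,1]$ and centering weight $\sigma\in[0,1]$. It also includes primal-dual scalings $Wz=s$ that are comparable to the Hessian.

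**Definition 2.** The central path is *$c_0$-bent at $\mu$* on the side $x$ if, for all $\gamma\in(0,1)$,
$$x_{(1-\gamma)\mu}\preceq\Gamma x_\mu\quad\Longrightarrow\quad\Gamma\ge c_0\nu\gamma^2 .$$

**Lemma 2.** *Every admissible step with $\gamma>0$ satisfies, on both sides,*
$$x^+\preceq C(1+\gamma\sqrt\nu)\,x.\tag{3}$$
*If a step between points of $\mathcal N$ satisfies (3) on a side where the path is $c_0$-bent at $\mu$, then $\gamma=O(1/\sqrt\nu)$, with a constant that also depends on $c_0$.*

*Proof.* In case i), put $t=1/(2+\gamma\sqrt\nu)$. The point at fraction $t$ of the segment lies in $\mathcal N$ and has normalized gap $(1-t\gamma)\mu$, where $t\gamma\le\min\{1/2,1/\sqrt\nu\}$. By (B4), the central path between this gap and $\mu$ has length at most 2. Lemma 1 and (B2) give
$$tx^+\preceq(1-t)x+tx^+\preceq R^2e^2x .$$

In case ii), choose coordinates with $H^*(z)=I$ and $\mu=1$, so that $\|z\|=\sqrt\nu$ and $\|s-z\|\le R$. The inner product of the step equation with $\Delta z$ gives $\|\Delta z\|\le M\|as+e\|$. Hence $\|\Delta s\|+\|\Delta z\|\le C(1+|a|\sqrt\nu)$. Now take the inner product with $z$ and use $\langle s,\Delta z\rangle+\langle z,\Delta s\rangle=-\gamma\nu$. This yields
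$$|a|\nu\le\gamma\nu+M\sqrt\nu+M\|\Delta z\| .$$
For large $\nu$ we obtain $|a|\le2\gamma+C/\sqrt\nu$. Then (3) follows from (B1) and Lemma 1.

Finally, (3) and Lemma 1 give $x_{\mu^+}\preceq R^2C(1+\gamma\sqrt\nu)x_\mu$. On a bent path this implies $c_0\nu\gamma^2\le R^2C(1+\gamma\sqrt\nu)$, which bounds $\gamma\sqrt\nu$. ∎

## 4 Lower Bounds for Nonsymmetric Cones

### 4.1 Three barriers

We consider the cones
$$\begin{aligned}
\mathcal C_{\rm gpow}&=\{(u,w)\in\mathbb R^d_+\times\mathbb R:|w|\le\varphi(u)\},\\
\mathcal C_{\rm powm}&=\{(u,w)\in\mathbb R^d_+\times\mathbb R:0\le w\le\varphi(u)\},\\
\mathcal C_{\rm rel}&=\operatorname{cl}\{(u,v,w)\in\mathbb R\times\mathbb R^d_{++}\times\mathbb R^d_{++}:u\ge\textstyle\sum_iw_i\ln(w_i/v_i)\},
\end{aligned}$$
with the LHSCBs [RX22, KT19]
$$\begin{aligned}
F_{\rm gpow}&=-\ln(\varphi(u)^2-w^2)-\textstyle\sum_i(1-\alpha_i)\ln u_i,&\nu&=d+1,\\
F_{\rm powm}&=-\ln(\varphi(u)-w)-\ln w-\textstyle\sum_i(1-\alpha_i)\ln u_i,&\nu&=d+1,\\
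F_{\rm rel}&=-\ln\big(u-\textstyle\sum_iw_i\ln(w_i/v_i)\big)-\sum_i\ln(v_iw_i),&\nu&=2d+1 .
\end{aligned}$$
The dual barriers of [CG23] for the generalized power cone and the power mean cone are $F_{\rm gpow}(z_u/\alpha,z_w)$ and $F_{\rm powm}(z_u/\alpha,-z_w)$. They are the first two barriers above in rescaled coordinates.

We record some identities for $F=F_{\rm gpow}$. With $t=w/\varphi(u)$ and $\theta=2t^2/(1-t^2)$, differentiation gives
$$-u_i\partial_{u_i}F=1+(1+\theta)\alpha_i,\qquad w\,\partial_wF=\theta,\qquad w^2\partial_w^2F=\theta+\theta^2.\tag{4}$$
For $\delta\in\mathbb R^d$, let $B_\delta=\operatorname{Diag}(\delta,\bar\delta)$. The maps $\exp(\lambda B_\delta)$ change $F$ by additive constants. Differentiating this invariance and using (4), we get
$$F''(x)B_\delta x=-B_\delta F'(x),\qquad\|B_\delta x\|_x^2=\sum_i(1+\alpha_i)\delta_i^2+\theta\operatorname{Var}(\delta).\tag{5}$$

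**Lemma 3.** *Let $x=(u,w)$ and $x'=(u',w')$ be interior points of $\mathcal C_{\rm gpow}$. If $x'\preceq\Gamma x$, then $\Gamma\ge\operatorname{Var}(\sqrt{u'/u})/(1-t)$.*

*Proof.* By the arithmetic-geometric mean inequality, the functional $(\hat u,\hat w)\mapsto\sum_i\alpha_i\hat u_i/u_i-\hat w/\varphi(u)$ is nonnegative on the cone. Apply it to $\Gamma x-x'$ and put $\rho=u'/u$. Then
$$\Gamma(1-t)\ge\sum_i\alpha_i\rho_i-\varphi(\rho)\ge\sum_i\alpha_i\rho_i-\Big(\sum_i\alpha_i\sqrt{\rho_i}\Big)^2 .$$
The last step, due to Aldaz [Ald09], applies the same inequality to $\sqrt\rho$. ∎

### 4.2 A two-variable problem

For the two power cones, take $d=3m$ and $\alpha_i=1/d$. For the relative entropy cone, take $d=2m$. Our problem is
$$\min\ p\quad\text{s.t.}\quad x(p,q)\in\mathcal C,\qquad
x(p,q)=\begin{cases}(p\mathbf 1^m,q\mathbf 1^m,\mathbf 1^m;\,q)&\text{for the power cones},\\ (0;\,p\mathbf 1^m,\mathbf 1^m;\,q\mathbf 1^{d})&\text{for }\mathcal C_{\rm rel}.\end{cases}\tag{6}$$
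In each case the feasible set is the half-parabola $\{q\ge0,\ q^2\le p\}$. The problem is strictly feasible with bounded level sets, so its dual is strictly feasible. We may regard (6) as either member of the primal-dual pair. For the two power barriers of [CG23], it is the dual member.

**Theorem 1.** *For problem (6) with $F_{\rm gpow}$, $F_{\rm powm}$ or $F_{\rm rel}$, every admissible step has progress $O(1/\sqrt d)$. Hence, from any point of $\mathcal N$, reducing the gap by a factor $\epsilon$ takes $\Omega(\sqrt d\ln(1/\epsilon))$ admissible steps.*

*Proof.* Put $r=q^2/p$. Substitution shows that $F(x(p,q))=-\frac\nu2\ln p+\phi(r)$ up to a constant, where $\phi$ and its minimizer $r_*$ are as follows.

| Barrier | $\phi(r)$ | $r_*$ |
|---|---|---|
| $F_{\rm gpow}$ | $-\frac\nu6\ln r-\ln(1-r^{2/3})$ | $\big(\frac{\nu}{\nu+4}\big)^{3/2}$ |
| $F_{\rm powm}$ | $-\frac{\nu+2}6\ln r-\ln(1-r^{1/3})$ | $\big(\frac{\nu+2}{\nu+4}\big)^3$ |
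| $F_{\rm rel}$ | $-\frac{\nu+1}4\ln r-\ln\ln(1/r)$ | $e^{-4/(\nu+1)}$ |

On the central path, $p$ is therefore proportional to $\mu$ and $q=\sqrt{r_*p}$, with $r_*\ge1-6/\nu$.

Suppose $\Gamma x_\mu-x_{(1-\gamma)\mu}\in\mathcal C$. This vector has the form in (6), with $(p,q,1)$ replaced by
$$\hat p=p(\Gamma-1+\gamma),\qquad\hat q=\sqrt{r_*p}\,(\Gamma-\sqrt{1-\gamma}),\qquad\hat\tau=\Gamma-1 .$$
Membership in $\mathcal C$ implies $\hat p,\hat\tau\ge0$ and $\hat q^2\le\hat p\hat\tau$. Hence $\hat p/p-2\hat q/\sqrt p+\hat\tau\ge0$, which gives
$$2\Gamma(1-\sqrt{r_*})\ge(1-\sqrt{1-\gamma})^2\ge\gamma^2/4 .$$
So the path is $\frac1{48}$-bent at every $\mu$, and Lemma 2 applies. ∎

Each barrier gives the curved boundary weight one, while the coordinate logarithms have total weight of order $d$. They hold the path within relative distance $O(1/d)$ of the parabola, and a tangent uses up this distance after a step of size $O(1/\sqrt d)$.

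The quantum relative entropy barrier of [FS22] has parameter $2d+1$ and restricts to $F_{\rm rel}$ on diagonal matrices. Theorem 1 therefore holds for it too.

### 4.3 The homogeneous self-dual IPM

The algorithm of [CG23, Section 6] works in a homogeneous self-dual embedding, with additional variables $\tau,\kappa$ and a prescribed initial point. Neither feature removes the obstruction.

**Theorem 2.** *There is an absolute constant $\bar\mu>0$ and, for every large $d=3m$, a problem over one generalized power cone with the following property. Run that algorithm in exact arithmetic from its prescribed initial point, with any centering weights in $[0,1]$ and any step sizes in $(0,1]$ that pass its feasibility and proximity tests. Then $\mu_k=\mu(s^k/\tau^k,z^k/\tau^k)$ satisfies*
$$\mu_{k+1}\ge(1-C/\sqrt d)\,\mu_k\qquad\text{whenever }\mu_k\le\bar\mu .$$

*Proof.* See Appendix A. ∎

## 5 Faster Path Following with Larger Parameters

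### 5.1 A dual-scaling predictor-corrector method

We use the standard scheme in which each predictor is followed by several correctors, as in [SY15]. For a target value $\mu$, the directions solve
$$\mu H^*(z)\Delta z+\Delta s=-s-\sigma\mu g^*(z).$$
A predictor uses $\sigma=0$ and step size $h$, and changes the target to $(1-h)\mu$. A corrector uses $\sigma=1$ and step size one. Define
$$\operatorname{dist}_\mu(s,z)=\|s-s_\mu\|_{s_\mu}+\|z-z_\mu\|_{z_\mu}.$$
Let $E(\mu,h)$ be the value of $\operatorname{dist}_{(1-h)\mu}$ after a predictor taken from $(s_\mu,z_\mu)$. By (B4) this predictor follows the tangent, so $E$ is symmetric in the two sides.

**Lemma 4.** *There is an absolute constant $\delta_0>0$ with the following property. Suppose $h\le1/2$ and $E(\mu,h')\le\delta_0$ for all $0\le h'\le h$. From any feasible pair with $\operatorname{dist}_\mu\le\delta_0\nu^{-2}$, one predictor and $O(\ln\ln\nu)$ correctors reach $\operatorname{dist}_{(1-h)\mu}\le\delta_0\nu^{-2}$. All segments traversed lie in $\mathcal N$.*

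*Proof.* Normalize so that $\mu=1$ and $H^*(z_\mu)=I$, and let $\delta=\operatorname{dist}_\mu(s,z)\le1/4$. By orthogonality and (B3), a solution of $H^*(z)\Delta z+\Delta s=v$ has norm $O(\|v\|)$. A corrector satisfies
$$H^*(z)(z^+-z_\mu)+(s^+-s_\mu)=H^*(z)(z-z_\mu)+g^*(z_\mu)-g^*(z).$$
The right side is $O(\delta^2)$, so the new distance is at most $C\delta^2$. Choose $\delta_0\le\min\{1/8,1/(4C)\}$.

Let $(\Delta\bar s,\Delta\bar z)$ be the exact tangent. Its difference from the predictor direction solves the system with $v=s_\mu-s+(I-H^*(z))\Delta\bar z$, so this difference is $O(\delta\sqrt\nu)$.

We next compare the norms at $\mu$ and at $\mu'\in[\mu/2,\mu]$. If $\|v\|_{x_\mu}\le1$, then $x_\mu\pm v\in\mathcal C$. Applying (B1) to these two vectors and then using (1) gives
$$\|v\|_{x_{\mu'}}\le\langle y_{\mu'},x_\mu\rangle/\mu'\le3\nu .$$
Thus the predictor with step size $h'$ has $\operatorname{dist}_{(1-h')\mu}\le\delta_0+O(\delta\nu^{3/2})\le2\delta_0$. Quadratic convergence then restores the required accuracy in $O(\ln\ln\nu)$ correctors.

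Since $\operatorname{dist}$ is convex, every point traversed is within distance $1/4$ of a central pair. It lies in $\mathcal N$ by (2) and (B3). ∎

The error $E$ is explicit when the problem has a scaling symmetry. Suppose that the maps $\lambda^\Lambda$, for a matrix $\Lambda$ and all $\lambda>0$, preserve $\mathcal C$ and the feasible set, multiply the objective by $\lambda$, and change $F$ by constants. Then $x_\mu=\mu^\Lambda x_1$ and $y_\mu=\mu^{I-\Lambda^\top}y_1$. These maps preserve the local norms, so
$$E(\mu,h)=\|\psi(\Lambda)x_1\|_{x_1}+\|\psi(I-\Lambda^\top)y_1\|^*_{x_1},\qquad\psi(a)=(1-ha)(1-h)^{-a}-1.\tag{7}$$
Both $\psi$ and $\partial_h\psi$ vanish at $h=0$. Hence, for $h\le1/2$, the functions $\psi$ and $\psi''$ are $O(h^2)$ on $[0,1]$, and $\psi(\Lambda)=O(h^2)$ for each fixed matrix $\Lambda$. Also $\psi(0)=\psi(1)=0$.

### 5.2 Three faster formulations

**Three-dimensional power cones.** For $\alpha_i=1/d$, replace $\mathcal C_{\rm gpow}$ by the chain
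$$|\xi_j|\le\xi_{j-1}^{1-1/j}u_j^{1/j}\quad(2\le j\le d),\qquad\xi_1=u_1,\quad\xi_d=w.\tag{8}$$
Use $F_{\rm gpow}$ on each link, so that $\nu=3(d-1)$.

In [CG23] the chain is formed on the primal side and the barriers are dual. Apart from their redundant sign constraints, this gives the same formulation. Indeed, the dual variables of link $j$ are $(\zeta_j,z_j;-\zeta_{j+1})$, with $\zeta_2=z_1$ and $\zeta_{d+1}=-z_w$. Put $u_j=dz_j$ and $\xi_{j-1}=d\zeta_j/(j-1)$ for $j\le d$, and $w=z_w$. Dividing the first two entries by the weights of the link turns the triple into $\frac jd(\xi_{j-1},u_j;\pm\xi_j)$.

**Weighted barriers.** We can also keep the cone and give its curved boundary more weight, as Renegar [Ren88] did for the objective constraint:
$$F^{\rm wt}_{\rm gpow}=-d\ln(\varphi^2-w^2)-\sum_i\ln u_i,\qquad F^{\rm wt}_{\rm powm}=-d\ln(\varphi-w)-d\ln w-\sum_i\ln u_i .$$

**Lemma 5.** *Both functions are $3d$-LHSCBs. Their Hessians have the form $D+UU^\top-VV^\top$, where $D$ is diagonal, $D-VV^\top\succ0$, and $U,V$ have at most two columns in total. They are therefore augmented-sparse in the sense of [CG23].*

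*Proof.* We use the following case of the composition rule [Nes18, Theorem 5.4.4]. Let $B$ be a self-concordant barrier, and let $\varphi$ be concave with $\varphi'''[v,v,v]\le-3\varphi''[v,v]\,B''[v,v]^{1/2}$. Let $\Psi$ be a self-concordant barrier for a set with recession direction $(1,0)$. Then $\Psi(\varphi(u),w)+B(u)$ is a self-concordant barrier.

Take $B=-\sum_i\ln u_i$ and put $\delta=v/u$. The hypothesis holds because
$$\varphi''[v,v]=-\varphi\operatorname{Var}(\delta),\qquad\varphi'''[v,v,v]=\varphi\sum_i\alpha_i(\delta_i-\bar\delta)^2(2\delta_i+\bar\delta).$$
The degree of logarithmic homogeneity is $3d$.

Each barrier is $B$ plus a function of $(\ln\varphi(u),w)$ that decreases in its first argument. Its Hessian $H$ is thus a positive diagonal matrix $D$ plus a matrix of rank at most two. The eigenvalues of $D^{-1/2}(H-D)D^{-1/2}$ exceed $-1$. Splitting them by sign gives $U$ and $V$. ∎

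**The $3d$ barrier for relative entropy.** This is the barrier of [CG23, Theorem 1] on $\mathcal C_{\rm rel}^*$, with the logarithm omitted in its printed statement restored:
$$f^*_{\rm rel}(u,v,w)=-\sum_i\big[\ln\big(w_i-u\ln(u/v_i)+u\big)+\ln u+\ln v_i\big].$$

**Theorem 3.** *Consider problem (6) with any of the following:*

*i) the chain (8) in place of $\mathcal C_{\rm gpow}$;*

*ii) the barrier $F^{\rm wt}_{\rm gpow}$ or $F^{\rm wt}_{\rm powm}$;*

*iii) the barrier $f^*_{\rm rel}$ on the dual of $\mathcal C_{\rm rel}$.*

*From any central pair, the method of Section 5.1 reduces the gap by a factor $\epsilon$ in $O(d^{1/4}\ln\ln d\,\ln(1/\epsilon))$ steps, along segments in $\mathcal N$.*

*Proof.* We show that $E(\mu,h)=O(h^2\sqrt d)$. Lemma 4 then permits a fixed step size of order $d^{-1/4}$.

i) Give the three blocks of $u$ the exponents $1,\frac12,0$, and give $\xi_j$ the average of the exponents of $u_1,\dots,u_j$. Then $\xi_d$ has exponent $\frac12$, and (7) holds for the resulting diagonal matrix $\Lambda$. Links with $j\le m$ have all exponents equal to one, so they contribute nothing to (7).

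Let $\theta_j$ be the value of $\theta$ on link $j$ at a central point. By (4), stationarity in $\xi_j$ for $2\le j<d$ and stationarity in $q$ give
$$\theta_j=1+\frac j{j+1}(1+\theta_{j+1}),\qquad\theta_d=\sum_{j=m+1}^{2m}\Big(1+\frac{1+\theta_j}j\Big).$$
The first equation implies $\theta_j/j\le2/j+\theta_{j+1}/(j+1)$, so $\theta_j/j\le4+\theta_d/d$ for $j>m$. The second then gives $\theta_d\le2d+\theta_d/3$. Hence $\theta_j\le7j$ for $j>m$.

Fix such a link, with weights $(\alpha_1,\alpha_2)$, central point $x=(u,w)$ and $y=-F'(x)$. We have just shown that $\theta\alpha_1\alpha_2\le7$. The third exponent is the weighted mean of the first two. Thus both $\psi(\Lambda)$ and $\psi(I-\Lambda)$ act on the link as
$$B_\delta+\operatorname{Diag}(0,0,\varepsilon),\qquad\|\delta\|_\infty=O(h^2),\quad|\varepsilon|=O(h^2\alpha_1\alpha_2),$$
where the last estimate uses the bound on $\psi''$.

By (5), $\|B_\delta y\|_x^*=\|B_\delta x\|_x=O(h^2)$. By (4), $\|(0,0,w)\|_x\le\theta+1$. If $\|v\|_x\le1$, then $x\pm v$ lie in the cone, and concavity of $\varphi$ gives $|v_w|\le\varphi(u)$. Therefore
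$$\|(0,0,y_w)\|_x^*\le\varphi(u)|y_w|=\frac{2|t|}{1-t^2}\le\theta+2 .$$
Each link thus has error $O(h^2)$ on both sides. Summing the squares proves the claim.

ii) and iii) Scale the objective of (6) to $mp$. In iii), the dual problem minimizes $\sum_{i>m}v_i$ subject to $\sum_{i\le m}v_i=m$ and $\sum_iw_i=0$.

In all cases, permutations within the blocks preserve the problem and the barrier. Both central paths and their tangents are therefore constant on blocks. On such vectors, the explicit barrier and the objective on its side are $m$ times their versions for $m=1$. The Hessian commutes with the permutations, so dual norms of block-constant vectors can be computed within that subspace. It follows that $E$ is $\sqrt m$ times its value for $m=1$.

For $m=1$, formula (7) gives $E=O(h^2)$ uniformly in $\mu$. In ii), the symmetry has $\Lambda=\operatorname{Diag}(1,\frac12,0,\frac12)$. In iii), it is the one-parameter group
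$$(u,v_1,v_2,w_1,w_2)\mapsto\Big(\sqrt\lambda\,u,\ v_1,\ \lambda v_2,\ \sqrt\lambda\big(w_1+\tfrac u2\ln\lambda\big),\ \sqrt\lambda\big(w_2-\tfrac u2\ln\lambda\big)\Big),$$
which multiplies each $w_i-u\ln(u/v_i)+u$ by $\sqrt\lambda$. ∎

On problem (6), the smaller parameter thus costs a factor $\Omega(d^{1/4}/\ln\ln d)$ in iterations. This happens both when the chain is replaced by the direct barrier of [CG23] and when their $3d$ barrier is replaced by the optimal barrier $F_{\rm rel}$.

### 5.3 The limit of the improvement

Call a barrier for $\mathcal C_{\rm gpow}$ *scaling-invariant* if every map $\exp(B_\delta)$ changes it by an additive constant. Examples are $F_{\rm gpow}$, $F^{\rm wt}_{\rm gpow}$, the conjugate of the dual barrier of [CG23], and the universal barrier.

**Theorem 4.** *For problem (6) with any scaling-invariant LHSCB for $\mathcal C_{\rm gpow}$, whatever its parameter, every segment in $\mathcal N$ has progress $O(d^{-1/4})$. Reducing the gap by a factor $\epsilon$ takes $\Omega(d^{1/4}\ln(1/\epsilon))$ such segments.*

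*Proof.* The additive constant is continuous and additive in $\delta$, hence linear. So
$$F(u,w)=-\sum_i\beta_i\ln u_i+F(\mathbf 1^d,w/\varphi(u)).$$
Self-concordance on the section $w=0$ gives $\beta_i\ge1$. Let $b_1,b_2\ge m$ be the sums of the $\beta_i$ over the first two blocks. Put $\ell=\frac23\ln q-\frac13\ln p$ and $\chi(\ell)=F(\mathbf 1^d,e^\ell)$. Then
$$F(x(p,q))=-(b_1+\tfrac12b_2)\ln p+\chi(\ell)-\tfrac32b_2\ell .$$
On the central path, $\ell$ is constant, $\chi'(\ell)=\frac32b_2\ge d/2$, and $q=q_1\sqrt\mu$ for some $q_1>0$. Convexity in $w$ gives $\chi''\ge\chi'$. At a central point, a displacement with relative coordinates $(\delta_p,\delta_q)$ therefore has squared norm at least
$$\tfrac d2\,\delta_p^2+\tfrac d2\big(\tfrac23\delta_q-\tfrac13\delta_p\big)^2 .$$
By Lemma 1, every point of $\mathcal N$ satisfies $|q/q_1-\sqrt\mu|\le C\sqrt{\mu/d}$.

Both $q$ and $\mu$ are affine on a segment. For a segment with progress $\gamma>0$, comparing the midpoint with the endpoints gives
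$$\frac{\gamma^2}{32}\le\sqrt{1-\gamma/2}-\frac{1+\sqrt{1-\gamma}}2\le\frac{2C}{\sqrt d}.\qquad∎$$

## 6 Discrete Maximum Likelihood

The obstruction also occurs in the first benchmark of [CG23],
$$\max\ w\quad\text{s.t.}\quad\textstyle\sum_iu_i=1,\quad(u,w)\in\mathcal C_{\rm gpow},\tag{9}$$
whose optimal value is $\omega=\varphi(\alpha)$. We also consider the one-variable problem
$$\min\ \eta\quad\text{s.t.}\quad(\eta/\alpha_1,\dots,\eta/\alpha_d;\,-1)\in\mathcal C_{\rm gpow}.\tag{10}$$
We regard both as primal problems and compare two placements of the barrier, each with $\nu=d+1$. The *primal placement* is $f=F_{\rm gpow}$, as in Hypatia [CKV21]. The *dual placement* is $f^*(z)=F_{\rm gpow}(z_u/\alpha,z_w)$, as in [CG23].

Call $\alpha$ *uneven* if the sets $\{i:d\alpha_i\le1\}$ and $\{i:d\alpha_i\ge3/2\}$ each have total weight at least $1/5$. An example has half of its entries equal to $1/(2d)$ and half equal to $3/(2d)$.

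**Theorem 5.** *The following hold for problem (9).*

*i) With the primal placement and uneven $\alpha$, every admissible step from a gap in $[\omega/4,\omega/2]$ has progress $O(1/\sqrt d)$. A sequence of admissible steps that starts at gap $\omega/2$ and never increases the gap needs $\Omega(\sqrt d)$ steps to halve it.*

*ii) With the dual placement and any $\alpha$, the method of Section 5.1 reduces the gap by a factor $\epsilon$ from any central pair in $O(\ln(d/\epsilon)\ln\ln d)$ steps, along segments in $\mathcal N$.*

*For problem (10), both statements hold with the placements exchanged.*

*Proof.* The dual feasible points of (9) have the form $z=(\eta\mathbf 1^d,-1)$.

i) By (4), the central path satisfies
$$w=\mu\theta,\qquad du_i=1+\lambda(d\alpha_i-1),\qquad\lambda=1-\frac d{\nu+\theta}.$$
Since $\omega-\nu\mu\le w\le\omega$, we have $\nu\le\theta\le4\nu$ in the stated range of gaps. In particular, $1/(1-t)\ge\theta\ge\nu$.

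Let primes denote values at $(1-\gamma)\mu$. The objective is monotone along the path, so $w'\ge w$ and $\theta'\ge(1+\gamma)\theta$. Hence
$$\lambda'-\lambda\ge\frac{d\gamma\theta}{(\nu+\theta)(\nu+2\theta)}\ge\frac\gamma{90},\qquad\frac{u_i'}{u_i}=1+(\lambda'-\lambda)\frac{d\alpha_i-1}{1+\lambda(d\alpha_i-1)} .$$
This ratio is at most one when $d\alpha_i\le1$, and at least $1+\gamma/270$ when $d\alpha_i\ge3/2$. Thus $\operatorname{Var}(\sqrt{u'/u})=\Omega(\gamma^2)$. By Lemma 3 the path is bent with an absolute constant, and Lemma 2 applies.

ii) Put $(Y_1,Y_2,Y_3)=(\eta/\omega-1,\ \eta/\omega,\ \eta/\omega+1)$ and $(n_1,n_2,n_3)=(1,d-1,1)$. Define
$$a_1=(\alpha/\omega,\,1),\qquad a_2=\Big(\frac{\mathbf 1^d-\alpha}{(d-1)\omega},\,0\Big),\qquad a_3=(\alpha/\omega,\,-1).$$
On the dual feasible line, $Y_k=\langle a_k,z\rangle$ and
$$-g^*(z)=\sum_k\frac{n_ka_k}{Y_k},\qquad H^*(z)\succeq\sum_k\frac{n_ka_ka_k^\top}{Y_k^2}.\tag{11}$$
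The inequality uses concavity of $\varphi$ for $k=1,3$ and the Cauchy–Schwarz inequality for $k=2$.

On the central path, the primal constraint reads $\sum_kn_k\mu/Y_k=\omega$. Hence $\mu\le\omega Y_1\le\nu\mu$. Let $\pi_k=d\ln Y_k/d\ln\mu$. These numbers are positive and proportional to $1/Y_k$, so $\pi_1$ is the largest. Differentiating the constraint gives $\sum_kn_k\pi_k(1-\pi_k)=0$. It follows that $\pi_1\ge1$, that $|\pi_k(1-\pi_k)|\le\pi_1^2$ for each $k$, and that $n_2|\pi_2(1-\pi_2)|\le2\pi_1^2$. Therefore
$$\sum_kn_k\pi_k^2(1-\pi_k)^2\le4\pi_1^4 .$$

Take a tangent step of size $h\le c/\pi_1$, where $c$ is a small absolute constant, and put $\mu'=(1-h)\mu$. The step multiplies $Y_k$ by $1-h\pi_k$. It multiplies the coefficient of $a_k$ in $s$ by $1-h(1-\pi_k)$. The resulting pair satisfies
$$\frac{\hat s}{\mu'}+g^*(\hat z)=\frac{h^2}{1-h}\sum_kn_k\pi_k(1-\pi_k)\frac{a_k}{\hat Y_k}.$$
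By (11), this residual has dual norm at most $4c^2$ at $\hat z$. That norm bounds the Newton decrement of the problem defining $z_{\mu'}$, so $\|\hat z-z_{\mu'}\|_{\hat z}\le8c^2$. The residual bound, (B3) and (B4) then give $E(\mu,h)=O(c^2)$, and Lemma 4 applies.

For $h=c/\pi_1$, the central value of $Y_1$ is multiplied by at most $(1-c)(1+8c^2)\le1-c/2$. After $O(\ln(\nu/\epsilon))$ predictors it has fallen by a factor $\epsilon/\nu$, so $\mu$ has fallen by a factor $\epsilon$.

Finally, let $J=\operatorname{Diag}(1/\alpha,1)$. The map $(s,z)\mapsto(Jz,J^{-1}s)$ takes the primal-dual pair of (10) to that of (9) and exchanges the placements. It preserves bending and $E$, so Lemmas 2 and 4 give the last assertion. ∎

The iteration counts reported for (9) in [CG23] show the same pattern. The last column is our fit to the Hypatia counts.

| $d$ | Dual placement (Clarabel) | Primal placement (Hypatia) | $11+1.12\sqrt d$ |
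|---|---|---|---|
| 100 | 14 | 22 | 22.2 |
| 500 | 13 | 37 | 36.0 |
| 2500 | 16 | 67 | 67.0 |

Theorem 5 does not cover these runs. Both solvers use infeasible starts, Hypatia uses higher-order corrections and a different neighbourhood, and $\alpha$ is not reported. The theorem suggests that the placement of the barrier explains the difference, and that the ranking would be reversed on (10).

## 7 Conclusion

We have given a problem on which the small-parameter barriers for three nonsymmetric cones are polynomially slower than barriers of larger parameter. For the two power cones, reweighting one boundary term recovers the faster rate and preserves augmented sparsity. For the generalized power cone, this rate is optimal up to a factor $\ln\ln d$ among scaling-invariant barriers and segments in the neighbourhood. We have also shown that neither placement of the barrier dominates the other.

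These are separations on specific problems, and they do not show that any formulation is always faster. The lower bounds do not cover curved search paths, higher-order steps that leave $\mathcal N$ between iterates, or neighbourhoods whose width grows with $d$.

## A Proof of Theorem 2

**The problem.** Take $\alpha_i=1/d$. The algorithm starts with zero free variables, $\tau=\kappa=1$, and $s^0=z^0=\sqrt{1+1/d}\,(\mathbf 1^d,0)$. Let the dual affine space $z^0+L^\perp$ be the plane
$$(z_u/\alpha,z_w)=d\sqrt{1+1/d}\;\big(p\mathbf 1^m,(p+q)\mathbf 1^m,(1-q)\mathbf 1^m;\,q\big).$$
It contains $z^0$ at $(p,q)=(1,0)$. In the notation of [CG23], omit the constraints $Gx=h$, let the columns of $A$ be a basis of $L$, and set $b=s^0$ and $c=-A^\top z^0$. The linear feasibility residuals are initially zero and remain so. As $\Phi$ is invariant under scaling, every pair $(s^k/\tau^k,z^k/\tau^k)$ lies in $\mathcal N$.

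The constant factor in the plane only shifts the barrier, so we drop it. Write $(u_1,u_2,u_3)=(p,p+q,1-q)$ for the block values, and note that $u_2+u_3-u_1=1$. The dual objective is $\langle s^0,z\rangle=\frac\nu3(2p+1)$, and $(p,q)=(0,0)$ is feasible. Thus every feasible pair has $p\le3\mu/2$. Also $|q|^3\le u_1u_2u_3\le p(1+p)^2/4$. Choose $\bar\mu$ so that $\mu\le\bar\mu$ implies $p,|q|\le1/100$.

At a given $z$, we use coordinates in which $H^*(z)=I$. Let $P$ and $Q=I-P$ be the orthogonal projections onto $L^\perp$ and $L$ in these coordinates.

**The path is bent for $\mu\le\bar\mu$.** Put $\beta=(\nu+\theta)/3$. By (4), a central point satisfies
$$\frac{2\nu}{3\mu}=\beta\Big(\frac1p+\frac1{p+q}\Big),\qquad\frac{2q}{\varphi^2-q^2}=\beta\Big(\frac1{p+q}-\frac1{1-q}\Big).\tag{12}$$
The second equation gives $q>0$. Then $p$ is the smallest block value, so $p,q\le\varphi$. Multiplying that equation by $p+q$ gives $4/(1-t^2)\ge\beta/2$. Hence $1/(1-t)\ge\nu/24$.

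Define block values
$$\delta_1=1,\qquad\delta_2=\frac{p+q\bar\delta}{p+q},\qquad\delta_3=-\frac{q\bar\delta}{1-q},$$
where $\bar\delta$ solves $3\bar\delta=\delta_1+\delta_2+\delta_3$. Comparing the two sides at $0$ and $1$ shows that $\bar\delta\in(0,1)$, so $|\delta_j|\le1$. The vector $B_\delta x$ is the direction $(p,q\bar\delta)$ of the plane. By (5), its squared norm is at most $3\beta$. By (12), its inner product with $-F'(x)$ is $2\nu p/(3\mu)\ge\beta$. Thus $\|Pz\|^2\ge\beta/3\ge\nu/9$.

By (B4), $\mu\,dz_\mu/d\mu=Pz$, and so $\frac{2\nu}3\,dp/d\mu=\|Pz\|^2$. Since $p\le3\mu/2$, we get $d\ln p/d\ln\mu\ge1/9$.

Let $\rho_j$ be the ratio of the block values at $(1-\gamma)\mu$ and at $\mu$. Then $\rho_1\le1-\gamma/9$. The relation $u_2+u_3-u_1=1$ holds at both points, so
$$1-\rho_1=(\rho_2-\rho_1)u_2+(\rho_3-\rho_1)u_3 .$$
As $u_2+u_3\le2$, some $j$ has $\rho_j\ge(1+\rho_1)/2$, and hence $\sqrt{\rho_j}-\sqrt{\rho_1}\ge\gamma/36$. Lemma 3 now shows that the dual path is bent with an absolute constant.

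**The steps satisfy (3) on the dual side.** By homogeneity we may assume that the current iterate has $\tau=1$. Suppose $\mu\le\bar\mu$.

The number $\|Qz\|$ is the least local norm of a vector in the dual plane. The block values of such a vector satisfy $u_2'+u_3'-u_1'=1$. Keeping only the coordinate logarithms in the Hessian and applying the Cauchy–Schwarz inequality gives
$$\|Qz\|^2\ge\frac{m-1/3}{u_1^2+u_2^2+u_3^2}\ge\frac\nu4,\qquad\text{so}\qquad\|Pz\|^2\le\frac{3\nu}4.\tag{13}$$

Put $\hat\mu=(\nu\mu+\kappa)/(\nu+1)$, $\lambda=\mu/\hat\mu\le2$ and $k=\kappa/\hat\mu=1+\nu(1-\lambda)$. By Lemma 1, $\tilde s:=s/\hat\mu=\lambda(z+e)$ with $\|e\|\le R$. On the homogenized feasible set, the residual $r_\tau$ of [CG23] equals $\kappa+\langle s,z\rangle/\tau$. The equations of their combined direction are therefore
$$\begin{aligned}
\hat\mu\Delta z+\Delta s&=-s+\sigma\hat\mu z,\\
\Delta\kappa+\kappa\Delta\tau&=-\kappa+\sigma\hat\mu-\Delta\tau_a\Delta\kappa_a,\\
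\Delta\kappa+\langle\Delta s,z\rangle+\langle s,\Delta z\rangle-\nu\mu\Delta\tau&=-(1-\sigma)(\nu+1)\hat\mu,
\end{aligned}$$
where $\Delta s-\Delta\tau\,s\in L$ and $\Delta z-\Delta\tau\,z\in L^\perp$. The affine direction has $\Delta\kappa_a=-\kappa(1+\Delta\tau_a)$, so $\Delta\tau_a\Delta\kappa_a\le\kappa/4$.

Let $T=1+\Delta\tau$ and $v=(1+\sigma)z-T(z+\tilde s)$. The first equation gives $\Delta z=\Delta\tau\,z+Pv$ and $\Delta s=\Delta\tau\,s+\hat\mu Qv$. Substituting into the other two yields
$$\big(k+\|Qz\|^2+\|P\tilde s\|^2\big)T=k+\nu+(1+\sigma)\langle\tilde s-z,Pz\rangle-\Delta\tau_a\Delta\kappa_a/\hat\mu .$$
By (13) and $1-\lambda\le k/\nu$, we have $\langle\tilde s-z,Pz\rangle\ge-\frac34k-2R\sqrt\nu$. The right side is thus at least $\nu-\frac34k-4R\sqrt\nu$. This is positive for large $\nu$ because $k\le\nu+1$. Hence $T>0$.

A step of size $h\in(0,1]$ gives $\tau^+=1-h+hT$, so $\vartheta:=hT/\tau^+\in(0,1]$. For some $a\in\mathbb R$, the new pair after division by $\tau^+$ satisfies
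$$z^+-z=aPz-\vartheta\lambda Pe,\qquad(s^+-s)/\mu=(a/\lambda)Qz-\vartheta Qe .$$
Computing the change in the gap, we find
$$-\gamma\nu=a\big(\|Pz\|^2+\|Qz\|^2/\lambda+\langle e,Pz\rangle\big)+O(\sqrt\nu).$$
The coefficient of $a$ is at least $\nu/2-R\sqrt\nu$. For $\gamma>0$ this gives $|a|=O(\gamma+1/\sqrt\nu)$, and so $\|z^+-z\|_z=O(1+\gamma\sqrt\nu)$. By (B1), inequality (3) holds on the dual side, and Lemma 2 completes the proof. ∎
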